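# Tight Iteration Bounds for Average-Linkage Clustering with Size-Limited Partitions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed algorithms for exact average-linkage clustering run in iterations, each of which shuffles the graph. Merging mutual nearest neighbors takes $L$ iterations, where $L$ is the depth of a dependency DAG. On metrics, the PACk algorithm of Wang et al. takes at most $\lceil L/2\rceil$, provided its partitions may be arbitrarily large. We determine what is possible when a partition sees at most $s$ clusters and, as in PACk, knows the rest only through one "wildcard" distance bound per cluster.

In general metrics, no such algorithm saves even one iteration in the worst case. Now fix the dimension $d$ of the metric (in Assouad's sense, with a large enough packing constant), and let the threshold be at most $\Delta$ times the smallest distance. Once $L$ exceeds a polynomial in $s$ and $\Delta$, the optimal worst-case number of iterations on tie-free inputs is
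$$\Theta\big(L\cdot\min\{1,\ s^{-1/d}\log\Delta\}\big).$$
The lower bound holds for every way of choosing the partitions, and PACk with trimmed edge lists attains it. The logarithmic factor is the price of the wildcards: checking local merges against the whole graph gives $O(Ls^{-1/d}+\log\Delta)$ iterations.

## 1 INTRODUCTION

Agglomerative Hierarchical Clustering (AHC) is a standard tool for deduplication. Starting from singletons, it merges the two closest clusters until all distances exceed a threshold $\theta$. We study average linkage, where the distance between two clusters is the mean distance between their items. On a distributed platform each iteration scans and shuffles the graph, so the number of iterations is a main cost.

The baseline algorithm, `MutualNN` [5, 11], merges all mutual nearest neighbors in each iteration. Wang, Narasayya, He and Chaudhuri [13] showed that it takes $len_{max}$ iterations, the depth of their Cluster DAG. Their algorithm `PACk` gathers nearby clusters into partitions and performs dependent merges locally. Edges left out of a partition are summarized by *wildcard* lower bounds. They proved that $\lceil len_{max}/2\rceil$ iterations suffice on metrics.

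That theorem allows partitions of any size. The implemented algorithm limits their size, and it inherits the guarantee only when the limits never bind [13, Corollary 1]. Yet it saves far more than half of the iterations in their experiments. We ask what a partition of size $s$ can guarantee, and whether a better partitioner or merging rule could guarantee more.

We answer both questions for *$s$-limited algorithms* (Definition 1). Such an algorithm may form any number of overlapping partitions, chosen with knowledge of the answer. A partition may output any cluster that follows from its $s$ clusters and their wildcards. For tie-free metric inputs with $len_{max}\le L$, we prove the following.

1. In general metrics, every $s$-limited algorithm needs all $L$ iterations on an input with only $L+s$ items (Theorem 1).
2. In fixed dimension $d$, every $s$-limited algorithm needs $\Omega(L\min\{1,s^{-1/d}\log\Delta\})$ iterations in the worst case, once $L$ exceeds a polynomial in $s$ and $\Delta$ (Theorem 2). This is our main result.
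3. In fixed dimension, `PACk` meets this bound, even when its edge lists are trimmed to make it $s$-limited (Theorem 3).
4. In fixed dimension, replacing wildcards by a global check turns the factor $\log\Delta$ into an additive term (Theorem 4).

Section 2 defines the model. Section 3 builds the hard inputs, and Section 4 proves the bounds in fixed dimension. Section 5 discusses earlier work and Section 6 concludes.

## 2 BACKGROUND

### 2.1 Agglomerative Hierarchical Clustering

An input is a metric on $n$ items, with all distances available, and a threshold $\theta$. For nonempty sets $A,B$, possibly overlapping, $dist(A,B)$ is the mean distance over $A\times B$. It satisfies the triangle inequality. If $Z$ is split into pieces, some piece is at least as close to $A$ as $Z$ is.

Inputs are *tie-free*: different pairs of disjoint sets have different distances. Our hard inputs are made tie-free by a tiny generic increase of their distances. We quote the distances before this perturbation, which affects none of the comparisons we use.

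A cluster is *true* if it is a singleton or centralized AHC forms it. Two true clusters are nested or disjoint. The *height* $h(Y)$ is the distance between the two children of $Y$, and is 0 for a singleton. Heights increase during the run. By induction and averaging,
$$dist(Y,Y)\le h(Y),\qquad dist(Y,Y')\le h(Y)\ \text{ for each child } Y'.\tag{1}$$

A *frontier* $F$ is a division of the items into true clusters. A true cluster is *generated* if it lies inside a cluster of $F$. Otherwise it is a union of clusters of $F$. Let $F_r$ be the frontier of AHC after all merges of height below $r$. For $r\le\theta$, its clusters are pairwise at distance at least $r$.

Started from $F$, with clusters as weighted points, AHC performs exactly the ungenerated merges. Indeed, if $Y$ is the lowest of these, then $F$ coarsens $F_{h(Y)}$, so the children of $Y$ are its closest pair. We also use the classical fact that mutual nearest neighbors at distance at most $\theta$ form a true cluster [5, 11].

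### 2.2 Cluster DAG

For merged clusters $X$ and $Y$, the Cluster DAG [13] has an edge $X\to Y$ in two cases:

- $X$ is a child of $Y$.
- $X$ and $Y$ are disjoint, and have children $X'$ and $Y'$ with $dist(X',Y')<h(Y)$.

Let $len(Y)$ be the number of merged clusters on a longest path ending at $Y$, and let $len_{max}$ be its maximum. The next lemma restates facts from [13, Section 4] in the form we need.

**Lemma 1.**

(a) *If $X\to Y$, then $h(X)<h(Y)$.*

(b) *If a true cluster $Z$ disjoint from $Y$ is closer than $h(Y)$ to a child of $Y$, then $Z$ has a parent with an edge to $Y$.*

(c) *Let $Y$ be ungenerated in $F$. Its direct predecessors are all generated if and only if its children are mutual nearest neighbors in $F$.*

*Proof.* In (b), when AHC forms $Y$, the set $Z$ cannot be a union of current clusters, since one of them would be too close to that child. So $Z$ lies strictly inside a current cluster. Its parent is therefore disjoint from $Y$ and was formed earlier. This proves (b), and also (a), whose other case is immediate.

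In (c), suppose the predecessors are generated. Then the children of $Y$ are in $F$, and by (b) no cluster of $F$ is closer than $h(Y)$ to either. Conversely, suppose the children are in $F$ and some predecessor $X$ is ungenerated. Then $X'$ is a union of clusters of $F$ outside $Y$, and one of them is closer than $h(Y)$ to $Y'$. □

### 2.3 Size-Limited Algorithms

**Definition 1 ($s$-Limited Algorithm).** *Let $s\ge2$. The algorithm maintains a frontier $F$, starting from singletons. In each iteration it chooses any family of partitions $S\subseteq F$ with $|S|\le s$. The choice may depend on the entire input.*

*The wildcard of $C\in S$ is $b_L(C)=\min_{C'\in F\setminus S}dist(C,C')$. A completion of $S$ is a finite metric on weighted points that contains $S$, with its sizes and distances, and in which every other point is at distance at least $b_L(C)$ from each $C\in S$.*

*A partition may output a union of its clusters only if AHC with threshold $\theta$ forms that union on every completion. The new frontier consists of the maximal sets among $F$ and the outputs.*

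Since $F$ is itself a completion, all outputs are true. Completions may have ties. Our arguments hold however these are broken.

In `PACk` [13, Algorithms 3, 4 and 6], one cluster of each mutual nearest pair is a *hub*. The *members* of its partition are the hub and its $k_N$ nearest clusters. Each member lists its $k_L$ nearest clusters, and its wildcard is the distance to the nearest unlisted one.

The lower bound from a local cluster $A$ to another cluster $Z$ is a size-weighted average over frontier clusters $C\subseteq A$ and $C'\subseteq Z$. Each term is $dist(C,C')$ if $C$ lists $C'$, and the wildcard of $C$ otherwise. Upper bounds use $\infty$ in place of wildcards. The partition keeps merging pairs that these bounds show to be mutually nearest and within $\theta$.

Counting all listed clusters, `PACk` is $s$-limited with $s=(k_N+1)(k_L+1)$. *Trimmed* `PACk` takes $k_N=k_L=s-1$ and cuts each list before its first non-member. It is $s$-limited.

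**Definition 2 (Dimension and Range).** *A $(K,d)$-metric is one in which, for all $0<\rho\le R$, a ball of radius $R$ contains at most $K(R/\rho)^d$ items at pairwise distances at least $\rho$. An input has range $\Delta\ge2$ if $\theta\le\Delta\delta$, where $\delta$ is its smallest distance.*

This is the quantitative form of Assouad dimension. Subsets of $\mathbb R^d$ under any norm qualify with $K=3^d$. Logarithms are in base 2, and hidden constants depend only on $K$ and $d$.

## 3 HARD INPUTS FOR SIZE-LIMITED PARTITIONS

### 3.1 Intuition

A wildcard tells how far the nearest outside cluster is, but not which cluster it is.

**Example 1 (Phantom).** *A partition holds $a,b,c$, with $dist(a,b)=1$ and $c$ at distance 1.03 from both. Outside are $a'$ and $b'$, with $dist(a,a')=dist(b,b')=1.01$. All other distances are 1.5, and $\theta=1.1$. AHC forms $\{a,b\}$ and then $\{a,b,c\}$. The partition cannot output $\{a,b,c\}$, because a completion may contain one item at distance 1.02 from both $a$ and $b$. We call such an item a phantom.*

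In general metrics, this obstruction can occur at every merge.

In dimension $d$, we place gadgets on a lattice so that a phantom at one gadget changes the outcome at all gadgets after it. To advance $q$ steps, a partition must exclude phantoms at $q^d$ gadgets. It therefore advances only $O(s^{1/d})$ steps.

We then stack up to $\log\Delta$ lattices at doubling scales. Unmerged items of the finer lattices act as $a'$ and $b'$ for the coarser ones. They create no dependency between the lattices, so `MutualNN` sweeps all lattices at once. A partition, however, cannot reach full speed on one lattice until the finer ones are half finished. The times for the lattices thus add up, while their depths do not.

### 3.2 General Metrics

**Theorem 1.** *For all $s\ge2$ and $L\ge1$, there is a metric input with $n=L+s$ items and $len_{max}=L$ on which every $s$-limited algorithm needs $L$ iterations.*

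This is within one of the trivial bound $n-s+1$, obtained by merging one pair per iteration until everything fits in one partition.

*Proof.* Take items $x_0,\dots,x_{n-1}$, and let $\eta=1/(4n)$. Write each distance as $1+e/(2n)$, and call $e$ its *excess*. For $t<l$, give the pair $x_t,x_l$ the excess
$$2t+l\big((t+1)\eta^{t+1}-t\eta^t\big).$$
This is positive and within $1/4$ of $2t$. So all distances lie in $(1,2)$ and form a metric. Let $\theta$ have excess $L$.

Put $A_t=\{x_0,\dots,x_t\}$. By telescoping, $dist(A_t,x_l)$ has excess $t+l\eta^{t+1}$ for $l>t$. Hence AHC forms exactly $A_1,\dots,A_L$, and $len_{max}=L$.

Suppose the frontier is $\{A_t,x_{t+1},\dots,x_{n-1}\}$ and a partition $S$ outputs $A_{t'}$ with $t+2\le t'\le L$. The frontier has at least $s+2$ clusters, so $S$ omits two items $x_l,x_{l'}$ with $t+2<l<l'$. Complete $S$ by one point $z$ of size 1, with
$$dist(z,A_t)=dist(x_l,A_t),\qquad dist(z,x_{t+1})=dist(x_{l'},x_{t+1}),$$
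and distance 2 to the rest of $S$. This is a metric, and it respects the wildcards.

On this completion, AHC first forms $A_{t+1}$. The distance from $z$ to $A_{t+1}$ has excess
$$t+1+l'\eta^{t+2}-\tfrac{t+1}{t+2}(l'-l)\eta^{t+1}<t+1.$$
Every other pair has excess above $t+1$. So $z$ joins next, and $A_{t'}$ is never formed, a contradiction. Each iteration therefore performs at most one merge. □

### 3.3 The Layered Input

Fix an integer $d\ge1$. Let $k=s^{1/d}$ and $m=\min\{\lfloor\log\Delta\rfloor,\lfloor k\rfloor\}$, and let $T\ge6ds$ be even. Set $\theta=2^m+5/4$.

**Gadgets.** We work on the torus $(\mathbb Z/2^mT\mathbb Z)^d$ with the $\ell_\infty$ distance. For $1\le j\le m$, the *sites* of *layer* $j$ are the points $2^jp$ with $p$ integral. Each site carries two gadgets $g=(j,p,\sigma)$, where $\sigma\in\{0,1\}$. Gadget $g$ has $d+2$ items $a_g,b_g,c_g^1,\dots,c_g^d$ and a *time*
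$$\tau(g)=(p_1+\dots+p_d+\sigma T/2)\bmod T.$$
At every site, one of the two gadgets has time at least $T/2$.

Write $g+x=(j,p+x,\sigma)$. If $\tau(g)<T-1$, the *successors* of $g$ are $g+e_1,\dots,g+e_d$. The *cell* of $g$ is $2^jp+\{0,\dots,2^j-1\}^d$. A gadget is *under* $g$ if it is in a lower layer and its site is in this cell.

For gadgets $g,g'$ of layers $j,j'$, possibly equal, let $D(g,g')$ be the maximum of $2^j$, $2^{j'}$ and the distance between their sites. This function satisfies the triangle inequality.

**Links.** Let $\Gamma=(d+1)^2$, $\beta=\Gamma+d+1$, $P=\beta+1$ and $\varepsilon=1/(PT(n+1)^2)$. In layer $j$, the distance $2^j+1+\varepsilon e$ is said to have *excess* $e$. A gadget $g$ of layer $j$ defines the following *links of layer $j$*. Each link has excess $P\tau(g)$ plus its offset.

| Link | Offset |
|---|---|
| $a_gb_g$ | $0$ |
| $a_ga_w$ and $b_gb_w$, for each $w$ under $g$ | $1$ |
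| $a_gc_g^i$ | $2+i$ |
| $c_g^ia_{g+e_i}$, if $\tau(g)<T-1$ | $\Gamma+i$ |
| $b_gc_g^i$ and $c_g^ic_g^l$ | $\beta$ |

Every pair inside a gadget is a link. An item has at most one link into any other gadget, and two gadgets are joined by at most two links.

**Remaining distances.** Completed gadgets go on merging with each other, and these merges must not make the DAG deep. We fix their order with an auxiliary process.

Treat the gadgets as points at distances $D+3/2$. In each round, let $h$ be the smallest average distance between two clusters. Stop if $h>\theta$. Otherwise merge a maximal matching of the pairs at distance exactly $h$. Let $R_0$ be the number of rounds. Let $rank(g,g')$ be the round that joins $g$ and $g'$, or $R_0+1$ if none does.

Fix an irrational $\zeta>0$ with $\zeta(R_0+1)\le1/10$. Give all unlinked pairs between $g$ and $g'$ one common distance, chosen so that
$$dist(g,g')=D(g,g')+3/2+\zeta\cdot rank(g,g').\tag{2}$$
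At most two of the at least nine pairs are links, and these have length in $[D+1,D+5/4]$. So the common distance lies in $[D+3/2,D+1.8]$. Every distance thus lies in $[D+1,D+2)$, and we have a metric.

**Lemma 2.** *Let $A$ consist of items of layer $j$, and let $Z$ be disjoint from $A$. If $dist(A,Z)$ has excess at most $PT$, then every pair in $A\times Z$ is a link of layer $j$.*

*Proof.* Every such pair has distance at least $2^j+1$, and at least $2^j+3/2$ unless it is a link of layer $j$. One exception raises the mean by at least $1/(2|A||Z|)>\varepsilon PT$. □

## 4 ANALYSIS OF THE NUMBER OF ITERATIONS

### 4.1 Number of Iterations of Any Size-Limited Algorithm

**Theorem 2.** *Let $d\ge1$ and $s\ge2$ be integers, let $\Delta\ge2$, and put $K_d=(4d+10)6^d$. For every $L\ge\max\{2\Delta^{42d},12d(d+1)s\}$, there is a $(K_d,d)$-metric input with range $\Delta$, with $O((\Delta L)^d)$ items and with $len_{max}\le L$, on which every $s$-limited algorithm needs at least*
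$$\frac{L}{96d(d+1)}\cdot\min\Big\{1,\frac{\log\Delta}{s^{1/d}}\Big\}$$
*iterations.*

We first check the parameters of the layered input. We then trace the effect of a phantom and use it to bound the progress of one iteration.

**Lemma 3.** *The layered input is a $(K_d,d)$-metric with range $\Delta$, and $len_{max}\le(d+1)T+\Delta^{42d}$. Every gadget $g$ is a true cluster, formed by merging $a_g$ with $b_g$ and then adding $c_g^1,\dots,c_g^d$ in order.*

*Proof.* **Range and dimension.** We have $\delta\ge3$, so $\theta/\delta\le2^m\le\Delta$.

Consider items at pairwise distances at least $\rho$ in a ball of radius $R\ge\rho$. Apart from the center, they lie in layers with $2^j\le R$, at sites within $R$ of the center's site. Such a layer contributes at most $2(d+2)(3R/2^j)^d$ items. So the layers with $2^j\ge\rho/2$ contribute at most $4(d+2)(6R/\rho)^d$ in total. Since $dist\le2D$, the items from the other layers have sites at least $\rho/2$ apart, and there are at most $(5R/\rho)^d$ of them. The sum is at most $K_d(R/\rho)^d$.

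**Merges inside gadgets.** We give a schedule of rounds that merges only mutual nearest neighbors. For $\tau=0,\dots,T-1$ in turn, all gadgets of time $\tau$, in all layers, perform their $d+1$ merges in $d+1$ rounds.

By Lemma 2, a cluster from another gadget can compete only if both clusters are singletons. In the first of these rounds, the gadgets of time $\tau-1$ are complete, so $a_g$ and $b_g$ are mutually nearest.

Next, the offset from $\{a_g,b_g,c_g^1,\dots,c_g^{i-1}\}$ to $c_g^l$, for $l\ge i$, is $(2+l+i\beta)/(i+1)$. This is smallest at $l=i$. There it is below $\Gamma+1$, because $1+i(d+1)<\Gamma$. Every other candidate for $c_g^i$ has offset at least $\Gamma+1$. So this pair is also mutually nearest. All these heights are below $\theta$.

**Merges between gadgets.** Now follow the auxiliary process, and let $h_t$ be its value in round $t$. By (2), the pairs matched in round $t$ are at distance $h_t+\zeta t$. All other pairs are at distance at least $h_t+\zeta(t+1)$. So the matched pairs are mutually nearest. Clustering ends when $h_t+\zeta t>\theta$ or the process stops. By Lemma 1(c), every DAG edge leads to a later round of the schedule. Hence $len_{max}\le(d+1)T+R_0$.

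**Bounding $R_0$.** A cluster of the auxiliary process has mean internal distance at most $\theta$. So half of it lies within $2\theta$ of one of its gadgets, and it has at most $n_0=4m(4\theta+1)^d\le\Delta^{8d}$ gadgets. Thus $h_t-3/2$ is a fraction in $(0,\theta]$ with denominator at most $n_0^2$. The nondecreasing sequence $h_t$ therefore takes at most $\theta n_0^4$ values.

Consider successive rounds with one value $h$. If two clusters are at distance $h$ in one of these rounds after the first, then in the previous round every part of one was at distance $h$ from every part of the other. By maximality, one of the two clusters has just been formed. So the smallest total size of a pair at distance $h$ grows in every round, and there are at most $n_0$ such rounds. Altogether $R_0\le\theta n_0^5\le\Delta^{42d}$. □

A gadget is *fresh* in a frontier $F$ if all its items are singletons. For a fresh gadget $v$ of layer $j$, let $\rho_v$ be the distance of excess $P\tau(v)+2$. The *phantom at $v$* is a new point $z$ of size 1 with
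$$dist(z,C)=\rho_v+\min\{dist(a_v,C),\,dist(b_v,C)\}\qquad(C\in F).$$
This function of $C$ is 1-Lipschitz, and $dist(a_v,b_v)\le2\rho_v$. So $F\cup\{z\}$ is a metric.

**Lemma 4.** *Let $\mathcal G$ consist of $v$ and all gadgets reachable from it by successor steps, and suppose they are all fresh. On $F\cup\{z\}$, AHC forms:*

(i) *for each $g\in\mathcal G\setminus\{v\}$, a pair consisting of $a_g$ and an item of another gadget;*

(ii) *for each $g\in\mathcal G$ with $\tau(g)<T-1$, the pair $\{c_g^1,a_{g+e_1}\}$.*

*Proof.* Regard $z$ as an item linked to $a_v$ and $b_v$. It is farther than $\rho_v+2^j$ from every other cluster of $F$. So Lemma 2 still holds for sets $A$ made of singletons of $F$. Heights never decrease during the run, and every link is shorter than $\theta$.

*Step 1: for $g\in\mathcal G$, the first partner of $a_g$ is $\{b_g\}$ or a singleton $\{c^i_{g-e_i}\}$.*

The shortest link of $b_g$ is $a_gb_g$, so $a_g$ merges at that height or earlier. Its partner consists of items linked to $a_g$. A partner other than $\{b_g\}$ must use a shorter link, so it contains some $c=c^i_{g-e_i}$. Had $c$ merged before, in $F$ or in this run, it would have joined another item of $g-e_i$. But $a_g$ has only one link into that gadget. So the partner is $\{c\}$.

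*Step 2: for $g\in\mathcal G$ with $\tau(g)<T-1$, no $c_g^i$ merges below the height of its link to $a_{g+e_i}$.*

We use induction on $\tau=\tau(g)$. We first show, for any $g\in\mathcal G$, that before excess $P\tau+3$ the cluster of $a_g$ acquires $z$ or an item $c^l_{g-e_l}$.

- If $g\ne v$, then $g$ is a successor $g'+e_l$ of some $g'\in\mathcal G$. By induction, $c^l_{g'}$ stays single until the height of its link to $a_g$, whose excess is below $P\tau$. So $a_g$ merges before it can join $b_g$, and Step 1 applies. This also proves (i).
- If $g=v$, Step 1 leaves only the case that $\{a_v,b_v\}$ forms. The items linked to both are $z$ and the $c_v^i$. The point $z$ is still single and is the nearest of these, so it joins at excess $P\tau+2$.

The acquired item is not linked to any $c_g^i$. All links of $c_g^i$ have excess at least $P\tau+3$, and the only one shorter than $c_g^ia_{g+e_i}$ leads to $a_g$. An earlier partner of $c_g^i$ would thus contain $a_g$ and the acquired item, contradicting Lemma 2. This completes Step 2.

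Finally, the shortest link of $a_{g+e_1}$ leads to $c_g^1$. Both items are single up to that height, so they merge. This proves (ii). □

Say that a layer has *front* $f$ if all its gadgets of time at least $f$ are fresh.

**Lemma 5.** *Let $i\le j$ and $q=\lfloor k/2^{j-i}\rfloor+1$. Suppose layer $i$ has front $T/2$, layer $j$ has front $f$, and $f+dq\le T/2$. After one iteration of an $s$-limited algorithm, layer $j$ has front $f+dq$.*

*Proof.* Let $u$ be a gadget of layer $j$ with $\tau(u)\ge f+dq$. Suppose a partition $S$ outputs a non-singleton $U$ that meets $u$.

Put $u_0=u$ if $\tau(u)+s<T$, and $u_0=u-se_1$ otherwise. The *line* $u_0,u_0+e_1,\dots,u_0+se_1$ contains $u$. Since $T\ge4s$, its times are consecutive and at least $f+dq$.

Consider the $q^d$ *box gadgets* $u_0-x$ with $x\in\{1,\dots,q\}^d$. They have times at least $f$ and disjoint cells. The whole line is reachable from each of them.

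If $i<j$, each of these cells contains $2^{d(j-i)}$ sites of layer $i$, and each such site carries a fresh gadget. If $i=j$, take the box gadgets themselves. Either way we obtain $(q2^{j-i})^d>s$ fresh gadgets. One of them, $w$, has no item in $S$. Let $v$ be the box gadget that equals $w$ or has $w$ under it, and let $z$ be the phantom at $v$.

Both $dist(a_v,a_w)$ and $dist(b_v,b_w)$ are below $\rho_v$. So for every $C\in S$,
$$b_L(C)\le\min\{dist(a_w,C),\,dist(b_w,C)\}\le dist(z,C).$$
Thus $F\cup\{z\}$ is a completion of $S$, and Lemma 4 applies to it.

Since $U$ is true, Lemma 3 leaves two cases.

- $U\subseteq u$ and $a_u,b_u\in U$. Then the pair in Lemma 4(i) for $g=u$ has exactly one item in $U$.
- $U$ is a union of gadgets that includes $u$. It consists of at most $s$ clusters of $F$, so it does not contain the whole line. It therefore contains exactly one of two consecutive gadgets $g,g+e_1$ of the line. Then the pair in Lemma 4(ii) has exactly one item in $U$.

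In both cases, AHC on the completion forms a cluster that is neither nested with $U$ nor disjoint from it. So it does not form $U$, a contradiction. □

*Proof of Theorem 2.* Take the largest even $T$ with $(d+1)T\le L/2$. Then $T\ge6ds$ and $T\ge L/(4(d+1))$. Lemma 3 gives $len_{max}\le L$, and there are $O((2^mT)^d)$ items.

Divide the iterations into phases $1,\dots,m$ of length $T_0=\lfloor T/(6dk)\rfloor\ge T/(12dk)$. Let $f_j$ start at 0 and grow by $d(\lfloor k/2^{j-i}\rfloor+1)$ in each iteration of phase $i\le j$. Through the end of phase $j$,
$$f_j\le dT_0(2k+m)\le3dkT_0\le T/2.$$
By induction on the iterations, Lemma 5 applies throughout phase $i$ to every layer $j\ge i$, and shows that this layer has front $f_j$.

After $mT_0$ iterations, layer $m$ still has a fresh gadget, so the algorithm has not finished. Since $m\ge\frac12\min\{\log\Delta,k\}$, the bound follows. □

### 4.2 Number of Iterations of PACk

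**Theorem 3.** *Let $s\ge2$. On a tie-free $(K,d)$-metric with range $\Delta$ and $len_{max}\le L$, `PACk` with $k_N,k_L\ge s-1$ finishes within*
$$\min\big\{L,\ O\big((1+Ls^{-1/d})\log\Delta\big)\big\}$$
*iterations. So does trimmed `PACk`.*

We must bound the number of clusters near a hub. This does not follow directly from the dimension, because clusters at a large average distance can occupy the same region. The next lemma shows that only a bounded number can do so.

**Lemma 6.** *There is a constant $\kappa=\kappa(K,d)$ such that, for every item $o$, every $0<r\le\theta$ and every $R\ge r$, at most $\kappa(R/r)^d$ clusters of $F_r$ are within $R$ of $o$.*

*Proof.* Let $N$ be the maximum, over all $o$ and $r\le\theta$, of the number of clusters of $F_r$ within $2r$ of $o$.

By (1), each $A\in F_r$ has an item within $r$ of $A$. If $dist(o,A)\le R$, this item is within $2R$ of $o$. So $A$ is within $2r$ of a point of a maximal $r$-separated subset of that ball. Hence
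$$|\{A\in F_r: dist(o,A)\le R\}|\le NK(2R/r)^d.\tag{3}$$

It remains to bound $N$. Take $o$ and $r$ attaining it, and rescale so that $r=1$. Let $\eta=1/(16^{d+1}K)$. Call one of the $N$ clusters *wide* if $dist(A,A)\ge1-\eta$.

**At most $N/2$ clusters are wide.** Split a wide $A$ into its pieces in $F_{1/2}$, with mass fractions $p_1,p_2,\dots$. The pairs inside a piece have mean distance at most $1/2$. The other pairs divide into products of siblings, each with mean below 1. So $dist(A,A)\le1-\frac12\sum p_i^2$, which gives $\sum p_i^2\le2\eta$.

By Markov's inequality, the pieces within 4 of $o$ carry at least half the mass. By Cauchy–Schwarz, there are at least $1/(8\eta)$ of them. By (3), all the clusters together have at most $16^dKN$ such pieces. So at most $8\eta\cdot16^dKN=N/2$ clusters are wide.

**Boundedly many clusters are not wide.** Define
$$\gamma(x,y)=dist(x,o)+dist(y,o)-dist(x,y),$$
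and extend it to sets by averaging. It is 2-Lipschitz in each argument, and $0\le\gamma(x,y)\le2\min\{dist(x,o),dist(y,o)\}$. For distinct non-wide $A$ and $B$,
$$\gamma(A,A)+\gamma(B,B)-2\gamma(A,B)=2\,dist(A,B)-dist(A,A)-dist(B,B)>2\eta.\tag{4}$$

Let $\Lambda=128/\eta$ and $\omega=\eta/32$. Round each item within $\Lambda$ of $o$ to a nearest point of a maximal $\omega$-separated subset of that ball. Replace $\gamma$ by 0 when either argument is outside the ball.

Each of our clusters has mass at most $2/\Lambda$ outside the ball, and mean distance at most 2 from $o$. So each average of $\gamma$ changes by at most $4\omega+16/\Lambda=\eta/4$. The left side of (4) stays above $\eta$.

Let $\mu_A$ be the vector of mass fractions that $A$ places on the rounding points. The modified left side of (4) is a quadratic form in $\mu_A-\mu_B$ with coefficients in $[0,2\Lambda]$. Hence $2\Lambda\|\mu_A-\mu_B\|_1^2>\eta$, that is, $\|\mu_A-\mu_B\|_1>\eta/16$.

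These vectors lie in the unit $\ell_1$ ball of dimension at most $K(\Lambda/\omega)^d$. So there are at most $N_0(K,d)$ of them. Thus $N\le2N_0$, and (3) finishes the proof. □

The *cone* $Q$ of an ungenerated cluster $Y$ consists of $Y$ and all ungenerated clusters with a path to $Y$ through ungenerated clusters. Its *base* consists of the frontier clusters that are children of clusters in $Q$. Every cluster in $Q$ is a union of base clusters.

**Lemma 7.** *The children of the lowest cluster in $Q$ are mutual nearest neighbors, so one of them is a hub. If every path in $Q$ has at most $\ell$ vertices, then any two base clusters are within $6\ell h(Y)$.*

*Proof.* The first claim follows from Lemma 1(a) and (c). By (1), the ends of an edge in $Q$ are within $3h(Y)$, and a base cluster is within $h(Y)$ of its parent. So every base cluster is within $3\ell h(Y)$ of $Y$. □

*Proof of Theorem 3.* Each iteration merges all mutual nearest pairs within $\theta$. By Lemma 1(c), $L$ iterations suffice. Let
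$$\ell=\lfloor(s/\kappa)^{1/d}/28\rfloor.$$
If $\ell=0$, then $s=O(1)$ and we are done.

Otherwise, suppose all merges of height below some $r\le\theta$ are generated. Let $Y$ be ungenerated, with $h(Y)<2r$ and at most $\ell$ vertices on each path in its cone $Q$. We claim that the next iteration generates $Y$.

Let $H$ be the hub from Lemma 7. By (1), some item $o$ is within $2r$ of $H$. A frontier cluster within $26\ell r$ of $H$ contains a cluster of $F_r$ within $28\ell r$ of $o$. By Lemma 6 there are at most $s$ such frontier clusters, counting $H$. So they are all members of the partition of $H$.

Base clusters are pairwise within $12\ell r$. Hence each base cluster is a member, lists every cluster within $14\ell r$ of it, and has a wildcard above $14\ell r$. This remains true after trimming.

Suppose local merging stops before all of $Q$ is formed. Let $X$ be the lowest missing cluster, with children $A$ and $B$. Let $F'$ arise from the frontier by forming only the clusters of $Q$ below $X$. By Lemma 1(c), $A$ and $B$ are mutually nearest in $F'$. The bounds between them are exact. For any other $Z\in F'$, there are two cases.

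- $Z$ is a union of base clusters, or is a frontier cluster within $2r$ of some base cluster. Then the lower bound from $A$ to $Z$ is exact, so it exceeds $h(X)$.
- Otherwise, every term of that lower bound exceeds $2r>h(X)$.

The local state coarsens $F'$ and still contains $A$ and $B$. Its lower bounds from $A$ to clusters other than $B$ are averages of the bounds above, so they exceed $h(X)$. So does the averaged wildcard of $A$, and the same holds for $B$. The partition would therefore merge $A$ and $B$, a contradiction. This proves the claim.

After $t$ further iterations, then, every cluster with height below $2r$ and $len\le t\ell$ is generated. So $\lceil L/\ell\rceil$ iterations double $r$. Starting from $r=\delta$, at most $1+\log\Delta$ doublings are needed. □

**Corollary 1.** *Fix an integer $d\ge1$ and $K\ge K_d$, and let $s,\Delta,L$ be as in Theorem 2. Over tie-free $(K,d)$-metrics with range $\Delta$ and $len_{max}\le L$, the best worst-case number of iterations of an $s$-limited algorithm is $\Theta(L\min\{1,s^{-1/d}\log\Delta\})$. Trimmed `PACk` attains it.*

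### 4.3 Number of Iterations with a Global Check

To beat Corollary 1, an algorithm must use more than wildcards. *Checked* `PACk` does the following for each hub $H$ whose nearest-neighbor distance $r$ is at most $\theta$.

1. Among the clusters whose nearest-neighbor distance is at least $r$, take $H$ and the $s-1$ nearest to it as members.
2. Run centralized AHC on the members alone, and build its Cluster DAG.
3. For each non-member $Z$, compute its distances to the local clusters from its distances to the members. Flag each local merge $Y$ that has a child closer than $h(Y)$ to $Z$.
4. Output the local merges that are neither flagged nor reachable from a flagged merge.

Step 3 is a join with the edge table followed by an aggregation. It reads all edges of the members, so it may shuffle more data than `PACk` does.

**Theorem 4.** *On the inputs of Theorem 3, checked `PACk` is exact and takes $O(Ls^{-1/d}+\log\Delta)$ iterations.*

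*Conversely, consider any algorithm in which each partition performs a sequence of merges among its at most $s$ clusters, each merge being mutually nearest in the whole graph after the partition's earlier merges. On the input of Theorem 2, it needs $\Omega(Ls^{-1/d})$ iterations.*

*Proof.* **Correctness.** Perform the output merges of a partition in order of height. They are closed under local predecessors, so by Lemma 1(c) each is mutually nearest among the members. Since it is unflagged, it is mutually nearest in the whole graph.

**Progress.** Take $\ell$ as in Theorem 3. Again $L$ iterations suffice, so assume $\ell\ge1$. Let $Y$ be ungenerated, and suppose its cone $Q$ has at most $\ell$ vertices on each path and all heights above $h(Y)/2$. Let $r$ be the lowest height in $Q$, and let $H$ be the hub from Lemma 7.

We first show that all base clusters have nearest-neighbor distance at least $r$. Let $A$ be a base cluster minimizing that distance, with parent $X\in Q$ and nearest neighbor $Z$. Either $Z\subseteq X$, or $dist(A,Z)<h(X)$ and Lemma 1(b) applies. In both cases $Z$ is in the base. By minimality, $A$ and $Z$ are mutually nearest. So $A\cup Z=X$, and their distance is at least $r$.

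A cluster with nearest-neighbor distance at least $r$ has no parent of height below $r$, so it is a union of clusters of $F_r$. As before, Lemma 6 shows that at most $s$ such clusters lie within $12\ell r$ of $H$. Hence all base clusters are members.

Taken in order of height, the merges of $Q$ are mutually nearest in the whole graph, and hence among the members. So they are unflagged local merges. By Lemma 1(c), their local predecessors lie in $Q$. Thus $Y$ is output.

Now define
$$\Phi(Y)=len(Y)/\ell+\log(h(Y)/\delta),$$
which lies in $(0,\ L/\ell+\log\Delta]$. If $Y$ stays ungenerated through an iteration, its cone had a path with more than $\ell$ vertices or a height at most $h(Y)/2$. So it contained some $X$ with $\Phi(X)\le\Phi(Y)-1$. The minimum of $\Phi$ over ungenerated clusters therefore rises by at least 1 per iteration.

**Lower bound.** In the layered input, the merge that absorbs $c_g^i$ has an edge to the first merge of the successor $g+e_i$. Let layer 1 have front $f$, and put $q=\lfloor s^{1/d}\rfloor+1$. By Lemma 1(c), a partition that merges inside a gadget $u$ of this layer with $\tau(u)\ge f+dq$ must also merge inside all $q^d>s$ fresh gadgets $u-x$ with $x\in\{1,\dots,q\}^d$. This is impossible. So the front advances by at most $dq$ per iteration, while $T=\Omega(L)$. □

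## 5 RELATED WORK

The closest work is that of Wang et al. [13]. The Cluster DAG, hubs and wildcards are theirs. Our lower bounds do not contradict their factor of two, which assumes that the size limits never bind.

Parallel merging of mutual nearest neighbors was studied by Ding and He [5] and by Sumengen et al. [11]. The latter give $n$ points on a line that need $\Omega(n)$ rounds. That example shows that $len_{max}$ can be large, whereas we bound how far below $len_{max}$ partitioning can go. Lu et al. [8] agglomerate image segments exactly inside spatial chunks. TeraHAC [4] gives each partition all edges incident to its members, which is the information our global check uses. Its authors note that no nontrivial round bound was known for it.

Exact average linkage on graphs is P-complete [3]. It is CC-hard on trees, and in NC on paths of polynomial aspect ratio [2]. These results do not relate iterations to partition size. Bateni et al. [1] use packing properties of centroid and Ward's linkage to parallelize approximate clustering in low dimensions. Lemma 6 plays that role here. Inequalities like (1) appear in Laber and Batista [7], and the quantity in (4) is the energy distance [12].

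Counting the volume of a dependency region is a classical way to bound communication and synchronization [6, 10], and it is the source of our factor $s^{1/d}$. Those bounds concern schedules of a fixed DAG. An $s$-limited algorithm need not follow the Cluster DAG, and the factor $\log\Delta$ comes from items that are not dependencies at all.

Some restriction of the model is to be expected. For arbitrary massively parallel algorithms with polynomially many machines, superlogarithmic round lower bounds for a problem in P would separate P from NC¹ [9].

## 6 CONCLUSION

With wildcards and partitions of size $s$, the worst-case speed-up over `MutualNN` is exactly 1 in general metrics. For deep enough inputs of fixed dimension $d$, it is $\Theta(\max\{1,s^{1/d}/\log\Delta\})$, and trimmed `PACk` achieves it. A better partitioner or merging rule can therefore gain only a constant factor, while a global check removes the logarithmic factor.

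Our bounds count iterations rather than shuffled bytes, and the constant in Lemma 6 is too large to predict running times. The upper bounds cover $\mathbb R^d$, but the layered input is an abstract metric. Whether Theorem 2 holds for points in $\mathbb R^d$ remains open.
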